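# Minimal Transmission Rate for Event-triggered Stabilization of Weakly Coupled Non-triangular Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how rarely the sensors of an interconnected system with non-triangular uncertainties may transmit if the state is only required to stay bounded. The plant consists of $N$ integrator chains of a common order $n\ge2$, and all coupling gains are positive and proportional to a small number $h$. Any deterministic scheme is admitted in which local sensors broadcast packets of unlimited precision, without noise or delay, and arbitrary open-loop inputs are applied between packets. As $h\to0$, the infimal worst-case number of packets per unit time is $(N-1/\lfloor n^2/4\rfloor+o(1))\lambda/\ln(1/h)$, where $\lambda$ is an explicit multiple of $h^{1/n}$. The leading constant becomes $N$ for time-triggered transmission and $nN$ for synchronous periodic sampling. Event triggering therefore saves exactly the fraction $1/\lfloor n^2/4\rfloor$ of the traffic of one sensor, whatever the size of the network. The upper bound uses a controller that searches for the origin in open loop. The lower bound uses an uncertainty constructed against an arbitrary triggering rule. Under triangular uncertainties of any size, by contrast, the infimal rate is zero.

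## I. Introduction

Modeling errors and interactions in large-scale systems often depend on all the states, and so violate the triangular structure used in backstepping. A decentralized design for such uncertainties is given in [1]. Sun, Huang and Song [2] add time-varying parameters and let each sensor transmit only at locally generated events. Their simulation shows that larger thresholds produce fewer events and lower accuracy. This raises the question of where the trade ends. If any bound on the state is acceptable, and a packet may carry real numbers exactly, can the average number of packets be made arbitrarily small?

Two lines of earlier work are closest to this question. The first compares event triggering with periodic sampling at a given performance. For a noisy integrator, event triggering lowers the variance by a factor of three [3], but a level-triggering rule loses its advantage in large consensus networks [4]. For linear plants, under mild assumptions, it cannot improve both the $\ell_2$ gain and the rate of optimal periodic control [5].

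The second line concerns the information needed for stability. Event times can replace data bits when the model is known [6], [7]. For a specified rule, [7] bounds the triggering rate by a growth rate divided by the logarithm of a contraction factor. For uncertain plants, there are limits on bit rates [8] and on sampling periods [9]. These results do not bound the packet rate of every triggering rule when packets have unlimited precision.

In this work we obtain such a bound, with its exact leading constant, for weakly and fully coupled chains of equal order. Write $R_{\rm ev}$, $R_{\rm tt}$ and $R_{\rm per}$ for the infimal rates of deterministic event-triggered, time-triggered and synchronous periodic schemes. We prove that, as the coupling scale $h$ tends to zero,

$$\frac{\ln(1/h)}{\lambda}\,\big(R_{\rm ev},\,R_{\rm tt},\,R_{\rm per}\big)\ \longrightarrow\ \Big(N-\frac1{\lfloor n^2/4\rfloor},\ N,\ nN\Big).\tag{1}$$

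The rate $R_{\rm ev}$ is thus positive for small $h$, except for a single second-order system. If each subsystem also has a full-state time-varying parameter of fixed radius, it rises to the order $1/\ln(1/h)$, with the same exception. We know of no earlier lower bound of this kind for non-triangular systems.

There are two main difficulties. First, a controller can exploit a sensor that is silent: it sweeps the region where the state may lie, and the sensor fires when the state passes near zero. Sweeping excites the non-triangular uncertainty, and its exact cost produces the number $\lfloor n^2/4\rfloor$. Second, the lower bound must account for all information carried by timing and by silence. We use the model-based architecture of [10], the idea of sweeping for a slow evader from search theory (see [11]), and the product-set argument of communication complexity [12].

## II. Problem Formulation

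Consider $N\ge1$ subsystems of order $n\ge2$:

$$\dot x_{i,k}=x_{i,k+1}+f_{i,k}\quad(k<n),\qquad \dot x_{i,n}=u_i+f_{i,n}.\tag{2}$$

Let $\|x_i\|$ be the Euclidean norm, $\|x\|=\sum_i\|x_i\|$, and $J$ the $n\times n$ upper shift matrix. Since the input can change $x_{i,n}$ almost instantly, we also use

$$\langle x_i\rangle=\max_{k\le n-1}|x_{i,k}|,\qquad \langle x\rangle=\max_i\langle x_i\rangle .$$

**Assumption 1** [1], [2]. The admissible uncertainties are the measurable signals with

$$|f_{i,k}(t)|\le\sum_{j=1}^N\hbar_{ij,k}\|x_j(t)\|+\epsilon,\tag{3}$$

where $\epsilon\ge0$ is an unknown constant.

**Assumption 2.** The gains are known and equal $\hbar_{ij,k}=ha_{ij,k}$, where all $a_{ij,k}>0$ are fixed and $h>0$ is small.

**Assumption 3.** Sensor $i$ measures $x_i$ exactly and can broadcast packets of arbitrary content without delay. The *transcript* is the list of times, senders and contents of the packets sent so far. For each transcript, a *scheme* deterministically specifies:

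i) a locally integrable input $u(\cdot)$, applied until the next packet;

ii) for each $i$, a message and a time $T_i(x_i)\le\infty$ not earlier than the last packet.

The latter are non-anticipative: if $x_i=\tilde x_i$ on $[0,t]$ and $T_i(x_i)\le t$, then both paths give the same time and message. The sensor with the lexicographically least pair $(T_i,i)$ sends next. Simultaneous packets are counted separately.

Let $P(t)$ count the packets in $[0,t]$. A scheme *stabilizes with rate $R$* if, for every initial state and every admissible uncertainty,

- the packets do not accumulate in finite time and $x$ is bounded;
- $\limsup_{t\to\infty}P(t)/t\le R$.

The objective is to find the infimum $R_{\rm ev}$ of such $R$. The infimum $R_{\rm tt}$ is taken over schemes whose times $T_i$ depend on the transcript alone, which includes fixed timetables and self-triggering. The infimum $R_{\rm per}$ is taken over schemes in which every sensor transmits once at each multiple of a common period.

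Let $A=[a_{ij,n}]$ have spectral radius $\rho$ and positive left Perron vector $v$. Put

$$\lambda=(h\rho)^{1/n},\qquad \Lambda=\ln(1/h),\qquad w=\lfloor n^2/4\rfloor=\max_k k(n-k).$$

Positive constants $c,C$ depend only on $N,n,a$ and may change between occurrences. Constants $c_h,C_h$ may also depend on $h$ and the design parameters. Throughout, $h$ is sufficiently small.

**Remark 1.** The scheme of [2], with non-strict inequalities in its triggering conditions, satisfies Assumption 3, because its adaptive law and input trigger are computed from transmitted values. Its parametric term $\varphi_i^T(x_i)\theta_i(t)$ is included in $f_{i,n}$ when it is of order $h\|x_i\|$. Parameters of fixed size are treated in Theorem 4.

## III. Time-triggered Control

This section develops the schemes on which the event-triggered design is built. We begin with the growth between packets.

**Lemma 1.** i) If $u=0$ on $[0,T]$, then

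$$\|x(T)\|\le C\lambda^{1-n}e^{(1+C\lambda)\lambda T}\big(\|x(0)\|+\epsilon/\lambda\big).$$

ii) Let $\alpha\ge0$ and $\mu>0$. If a continuous $Y\ge0$ satisfies

$$Y(t)\ge\frac{\alpha t^{n-1}}{(n-1)!}+\mu^n\int_0^t\frac{(t-r)^{n-1}}{(n-1)!}Y(r)\,dr\tag{4}$$

on $[0,T]$, then $Y(t)\ge c\alpha\mu^{1-n}e^{\mu t}$ for $1/\mu\le t\le T$.

**Proof.** See Appendix A.

Controller $i$ runs a copy $\hat x_i$ of (2) with $f=0$, and resets it to $x_i$ whenever sensor $i$ reports its state. To *steer* from $y$ to $y'$ means to move $\hat x_i$ between these points in unit time by Hermite interpolation. During this time $\|\hat x_i\|+|u_i|\le C(\|y\|+\|y'\|)$.

In a *round*, all sensors report and every $\hat x_i$ is steered to zero. Gronwall's inequality gives

$$\|x(t+1)\|\le C(h\|x(t)\|+\epsilon).\tag{5}$$

Each of our schemes repeats a cycle consisting of a burst and a rest. Suppose the burst takes $\|x\|$ from $X$ to at most $\gamma X+C_h\epsilon$. During the rest, $u=0$ and nothing is sent, for a time

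$$T_\gamma=\frac{\ln(1/\gamma)-(n-1)\ln(1/\lambda)-C}{(1+C\lambda)\lambda}.\tag{6}$$

By Lemma 1 i), the next cycle starts with $\|x\|\le X/2+C_h\epsilon$. If also $\|x\|\le C_h(X+\epsilon)$ within the cycle, then

$$\|x(t)\|\le C_h\big(e^{-c_ht}\|x(0)\|+\epsilon\big).\tag{7}$$

**Theorem 1.** Under Assumptions 1–3, as $h\to0$: i) a fixed timetable achieves (7) with rate $(N+o(1))\lambda/\Lambda$; and ii) $R_{\rm per}=(nN+o(1))\lambda/\Lambda$.

**Proof.** **Step 1: Upper bounds.** A burst of $L$ rounds uses $NL$ packets and has $\gamma=(Ch)^L$. Note that $\ln(1/\lambda)=\Lambda/n+O(1)$. For $L=\lceil\Lambda\rceil$, (6) gives $T_\gamma\sim L\Lambda/\lambda$, which proves i). For $L=1$ the scheme is periodic and $T_\gamma\sim\Lambda/(n\lambda)$.

**Step 2: Lower bound in ii).** Fix $\eta>0$ and consider a period $T\ge(1+\eta)\Lambda/(n\lambda)$. Let $0$ be a sampling instant with $\langle x(0)\rangle=X>0$. Let $x^\pm$ be the solutions with $f_{i,k}=\pm\sum_j\hbar_{ij,k}\|x_j^\pm\|$. They share the same input on $[0,T]$.

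Put $y_j=\|x_j^+\|+\|x_j^-\|$ and $d_j=x^+_{j,1}-x^-_{j,1}$. Then

$$y_j(t)\ge d_j(t)\ge h\int_0^t\frac{(t-r)^{n-1}}{(n-1)!}(Ay(r))_j\,dr .$$

The first $n-1$ equations of (2) give $X\le C\int_0^1\|x^\pm\|$. Hence $Y(t)=v^Td(1+t)$ satisfies (4) with $\mu=\lambda$ and $\alpha=chX$. It follows that $v^Td(T)\ge c\lambda e^{\lambda T}X\ge ch^{-\eta/n}X$. One of the two solutions therefore has $\langle x(T)\rangle\ge2X$. Repeating this choice produces an unbounded trajectory. ∎

## IV. Event-triggered Control

A time-triggered round contracts the state by the factor $h$. We now obtain more by letting the controller search for a moment at which $\langle x_i\rangle$ is unusually small.

### A. Search Signal

**Lemma 2.** There is $C_0=C_0(n)$ with the following property. For every even $m\ge2$ there is a smooth $\zeta:[0,1]\to\mathbb R$ such that $\xi=(\zeta,\zeta',\dots,\zeta^{(n-1)})^T$ satisfies:

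i) $\|\xi(t)\|\le C_0m^{w-1}$ for all $t$;

ii) for every 1-Lipschitz $z:[0,1]\to\mathbb R^n$ with $\|z\|\le1$, there is a $t$ with $\langle\xi(t)+z(t)\rangle\le C_0/m$.

**Proof.** See Appendix B.

### B. Controller and Triggering Mechanism

Let $L=\lceil\Lambda\rceil$, let $D=D(N,n,a)$ be a large constant, and take an even $m\ge2$ with

$$Dhm^{Nw-1}\le1 .\tag{8}$$

A burst begins at time $t_0$ with one round, which makes $X=\|x(t_0)\|$ known to all subsystems. For every integer $l$ define

$$X_l=Xm^{-w(l-1)},\qquad b_l=X_lm^{1-w}=mX_{l+1}.$$

The round is followed by slots $l=1,\dots,L$, each of length four. Slot $l$ belongs to subsystem $i\equiv l\pmod N$, and the other inputs are zero. In this slot:

1. The controller steers $\hat x_i$ from $0$ to $b_l\xi(0)$.
2. For at most one time unit it applies $u_i=b_l\zeta^{(n)}$, so that $\hat x_i=b_l\xi$. The sensor reports $x_i$ at the first time $t_l$ in this unit at which
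$$\langle x_i(t_l)\rangle\le C_0X_{l+1}.\tag{9}$$
If there is no such time, it reports at the end of the unit.
3. The controller applies $u_i=-m^wx_{i,n}(t_l)$ for a time $m^{-w}$, which brings $\hat x_{i,n}$ to zero. It then steers $\hat x_i$ to zero and sets $u_i=0$.

The last slot ends at a time $t_{L+1}$. It is followed by the rest (6) with $\gamma=m^{-wL}$.

**Theorem 2.** Let Assumptions 1–3 hold. i) If $Nw\ge2$ and $m$ is the largest even integer satisfying (8), the scheme achieves (7) with rate $(N-1/w+o(1))\lambda/\Lambda$ as $h\to0$. ii) If $N=1$ and $n=2$, it achieves (7) with arbitrarily small rate for each small $h$. In both cases the packets of each sensor are at least one time unit apart.

**Proof.** **Step 1: Contraction.** Let $z=x-\hat x$, and suppose first that $X>0$ and $\epsilon\le hX_{L+1}$. We prove by induction on $l\le L+1$ that

- (a) $\int_{t_{l-1}}^{t_l}\|\hat x\|\le C_1X_l$, where $C_1$ depends only on $n$;
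- (b) $\|z\|\le b_l/2$ on $[t_{l-1},t_l)$;
- (c) if $l\le L$, then (9) holds and $\|x_i(t_l)\|\le(C_0+1)X_l$.

For (a), the initial round and operations 1–2 contribute $O(X_l)$, by Lemma 2 i). For $l\ge2$, operation 3 of the preceding slot also contributes. By (c), it starts with $\langle\hat x_j\rangle=O(X_l)$ and $|\hat x_{j,n}|=O(m^wX_l)$. The last component is removed in time $m^{-w}$, so this operation contributes $O(X_l)$ as well.

For (b), let $z^*$ be the supremum in question. Every $z_j$ was reset at or after $t_{\max(l-N,0)}$, which is at most $C$ time units earlier. Since $\dot z_j=Jz_j+f_j$, (a) and the induction hypothesis give

$$z^*\le C(hX_{l-N+1}+hz^*+\epsilon),$$

with $C$ independent of $D,m,L$. By (8), $\epsilon\le hX_{l-N+1}=hm^{Nw-1}b_l\le b_l/D$. Hence (b) holds for large $D$.

For (c), during the search we have $\|\dot z_i\|\le b_l/2+ChX_l\le b_l$. If the sensor has not fired before the end of the unit, Lemma 2 ii) applies to $z_i/b_l$ and shows that (9) holds at the end. The norm bound follows from Lemma 2 i) and (b).

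Finally $\hat x(t_{L+1})=0$, so $\|x(t_{L+1})\|\le X_{L+1}=\gamma X$.

**Step 2: Stability.** All inputs are bounded by $C_h$ times the sum of $X$ and the reported norms. Applying Gronwall's inequality between successive packets gives $\|x\|\le C_h(X+\epsilon)$ throughout the cycle. In the cases excluded from Step 1 we have $X\le C_h\epsilon$. Thus every burst ends with $\|x\|\le\gamma X+C_h\epsilon$, and (7) follows.

**Step 3: Rate.** A cycle contains $N+L$ packets, separated as claimed. In case i), $\ln m=\Lambda/(Nw-1)+O(1)$, so

$$T_\gamma\sim \frac{wL\Lambda}{(Nw-1)\lambda}.$$

In case ii), (8) holds for every $m$, and $T_\gamma\to\infty$ as $m\to\infty$. ∎

**Remark 2.** Apart from a common clock, the subsystems share only the number $X$, once per cycle. The search input is large and fast, so the scheme serves as a benchmark. We do not claim the same rate for zero-order-hold actuators, although the lower bound below applies to them.

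## V. A Lower Bound for Every Triggering Mechanism

### A. Construction of the Uncertainty

Fix a stabilizing scheme, a number $\eta\in(0,1/4)$ and an integer $M>3/\eta$, and take $\epsilon=0$. Constants may now also depend on $\eta$ and $M$. Put $\underline a=\min a_{ij,k}$ and

$$\mu=(1-2\eta)^{1/n}\lambda,\quad H=\eta\Lambda/\mu,\quad B=2M+3,\quad \vartheta=16^{-M-1}.$$

Let $\Omega=\{1/Q,2/Q,\dots,1\}^n$ with $Q=\lceil h^{-2B-1}\rceil$.

The uncertainty is built in *epochs* of at most $M$ *stages*. An epoch starts from one admissible closed-loop history with $\langle x\rangle>0$. After rescaling the state and the scheme, this value is $1$.

Within the epoch we construct a scalar function $g\ge0$, whose integral we call *cost*. Let $p_j$ be the time of the latest packet of sensor $j$ in the epoch, or the start of the epoch if there is none. Put $\ell_j(t)=\int_{p_j}^tg$. We maintain sets $K_j\subset\Omega$ and *candidate* paths $x_j^\omega$, $\omega\in K_j$, with two properties.

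- **(P1)** Every choice of one candidate per subsystem is an admissible closed-loop history, and all choices produce the same transcript.
- **(P2)** The candidates for subsystem $j$ agree up to $p_j$, and afterwards
$$x_j^\omega(t)-x_j^{\omega'}(t)=G_j(t)(\omega-\omega'),\qquad G_j(t)=\eta\underline ah\int_{p_j}^te^{J(t-r)}g(r)\,dr .\tag{10}$$

Initially $K_j=\Omega$. Each stage keeps at least $1/16$ of each set or resets it to $\Omega$, so $|K_j|\ge\vartheta|\Omega|$ at all times. A stage starting at time $s$ consists of four operations.

**(S1) Thinning.** Remove the candidates with $|x_{j,1}^\omega(s)|<c_0h\ell_j(s)$. By (10), this coordinate is affine in $\omega_1$ with slope $\eta\underline ah\ell_j(s)$. At most the fraction $2c_0/(\eta\underline a)+1/Q$ of $\Omega$ is removed, which is below $\vartheta/2$ for a small constant $c_0$.

**(S2) Continuation.** Order $K_j$ by $\omega_n$. Let $K_j^-$ and $K_j^+$ be its lowest and highest $\lfloor|K_j|/3\rfloor$ points. At most $Q^{n-1}$ points share a value of $\omega_n$, so

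$$\omega_n^+-\omega_n^-\ge\vartheta/4\qquad(\omega^\pm\in K_j^\pm).\tag{11}$$

For each sign, continue all candidates in $K_1^\pm,\dots,K_N^\pm$ over $[s,s+H]$. Use the input specified by the current transcript, and

$$f^\omega_{j,k}=\pm(1-\eta)\sum_i\hbar_{ji,k}g_i+\eta\underline ahg\,\omega_k,\qquad g_i=\min_{\omega'\in K_i^\pm}\|x_i^{\omega'}\|,\quad g=\sum_ig_i .\tag{12}$$

This is a finite, globally Lipschitz system of differential equations. It preserves (10). Since $|f^\omega_{j,k}|\le\sum_i\hbar_{ji,k}g_i$, every combination of candidates satisfies (3). Keep the sign with the larger cost $\int_s^{s+H}g$, and replace each $K_j$ by the corresponding $K_j^\pm$. The function $g$ is now fixed for this stage.

**(S3) Pruning.** Remove the candidates specified in Lemma 4 below.

**(S4) First packet.** Evaluate $T_j$ on all remaining candidates, extended arbitrarily beyond $s+H$. If all values exceed $s+H$, the stage is called *quiet* and ends at $s+H$. Otherwise choose a candidate with the least pair $(T_j,j)$, and end the stage with its packet. This candidate becomes the history of subsystem $j$, and we reset $p_j=T_j$ and $K_j=\Omega$. The other sets are kept. By non-anticipativity, (P1) is preserved.

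The epoch ends after $M$ stages. If the cost of a single stage reaches $h^{-B}$, the epoch is instead *stopped* at that instant, before any packet due then. In either case, apply (S1) once more and select one remaining candidate per subsystem. The selected history satisfies

$$\langle x\rangle\ge h^2\max_j\ell_j\quad\text{at the end of the epoch.}\tag{13}$$

Two estimates will be used repeatedly. The last row of (10) gives, for every candidate,

$$|x^\omega_{j,n}|\le g+Ch\ell_j .\tag{14}$$

Integrating the first $n-1$ equations of (2) backwards gives, for $k\le n-1$ and $0\le t-r\le1$,

$$|x_{j,k}(r)|\le e^{t-r}\langle x_j(t)\rangle+(t-r)^{n-1-k}\int_r^t|x_{j,n}|+Ch\int_r^tg .\tag{15}$$

### B. Rate Analysis

The first lemma shows that silence lets the cost grow. The second shows that the search of Lemma 2 is optimal up to logarithmic factors.

**Lemma 3.** The function $g$ chosen in (S2) satisfies

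$$\int_s^{s+H}g\ \ge\ ch\mu^{-n}e^{\mu H}\Big(\max_j\ell_j(s)+\int_s^{s+1}g\Big),$$

where $h\mu^{-n}e^{\mu H}\ge ch^{-\eta}$.

**Proof.** See Appendix C.

**Lemma 4.** One can remove at most half of each $K_j$ so that every remaining $\omega$ has the following property. Suppose $t\in[s,s+H]$, $\ell_j(t)\le h^{-B-1}$ and $h^B\le\delta\le\sigma\le h^{-B-1}$. If $\langle x_j^\omega(t)\rangle\le\delta$ and $\int_s^tg\le\sigma$, then

$$(h\ell_j(t))^w\le\Lambda^C\delta^{w-1}\sigma .\tag{16}$$

**Proof.** See Appendix D.

**Theorem 3.** Under Assumptions 1–3, as $h\to0$,

$$R_{\rm ev}\ge(N-1/w-o(1))\lambda/\Lambda,\qquad R_{\rm tt}\ge(N-o(1))\lambda/\Lambda ,$$

even if $\epsilon=0$ is known. Together with Theorems 1 and 2, this proves (1).

**Proof.** The first claim is trivial if $Nw=1$. Otherwise put $\kappa=w/(Nw-1)\le2$. Steps 1–3 show that an epoch containing $P$ packets ends with

$$\ln\langle x\rangle\ge\big(\eta M-3-(\kappa+\eta)P\big)\Lambda .\tag{17}$$

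For a stopped epoch, (13) gives $\langle x\rangle\ge h^{2-B}$, which implies (17). So consider an epoch that is not stopped, together with its selected history.

**Step 1: Reported states are bounded by later cost.** The quiet stages divide the epoch into $M-P+1$ *runs* of consecutive packets, some possibly empty. Consider a run that ends at time $s$ and has packets at $s_1\le\dots\le s_q$.

For the first run, let $s_0$ be the start of the epoch and put $S=1$. For any other run, let $s_0$ be the start of the preceding quiet stage, and let $S$ be the cost of that stage. Define

$$E_0=\begin{cases}\max_j\ell_j(s)+\int_s^{s+1}g&\text{if a quiet stage follows,}\\ h^{-2}\langle x(s)\rangle&\text{for the last run.}\end{cases}$$

Here $\ell_j(s)$ is evaluated after the packets of the run. In both cases $\ell_j(s)\le E_0$, using (13) for the last run. Put $E=\max(E_0,h^B)$ and $\Gamma_l=E+\int_{s_l}^sg$.

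If sensor $j$ sends at $s_l$, then

$$\langle x_j(s_l)\rangle\le C\Gamma_l .\tag{18}$$

To see this, let $t'$ be the earlier of $s_l+1$ and the end of the epoch. Then $\int_{s_l}^{t'}g\le\Gamma_l$. On $(s_l,t']$ we have $p_j\ge s_l$, so (10) gives $\|x_j\|\le g+Ch\Gamma_l$. By (15),

$$\langle x_j(s_l)\rangle\le C(\langle x_j(t)\rangle+\Gamma_l)\qquad(s_l\le t\le t').$$

If $t'=s_l+1$, average over $t$. Otherwise use $\langle x_j(t')\rangle\le E$. This proves (18).

The same argument at the start of the epoch gives $1\le C\Gamma_0$ for the first run. Thus $S\le C\Gamma_0$ for every run.

**Step 2: Contraction within a run.** We claim that

$$E\ge\Lambda^{-C}h^{\kappa q}S .\tag{19}$$

Since $S\le h^{-B}$, we may assume $E\le h^{-B}$. Then all $\Gamma_l$ lie in $[h^B,(M+1)h^{-B}]$, and all $\ell_j$ are at most $Mh^{-B}$.

Let packet $l$ come from sensor $j$. Let $p$ be the index of its previous packet in the run, or $0$ if there is none. Just before packet $l$ we have $\ell_j\ge\Gamma_p-\Gamma_l$. By (18), Lemma 4 applies with $\delta=C\Gamma_l$ and $\sigma=C\Gamma_{l-1}$, giving

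$$\big(h(\Gamma_p-\Gamma_l)\big)^w\le\Lambda^C\Gamma_l^{w-1}\Gamma_{l-1}.$$

Also $(h\Gamma_l)^w\le\Gamma_l^{w-1}\Gamma_{l-1}$. Combining the two,

$$(h\Gamma_p/\Gamma_l)^w\le\Lambda^C\,\Gamma_{l-1}/\Gamma_l .\tag{20}$$

Multiply (20) over $l=1,\dots,q$. The right side telescopes, and the left side telescopes separately for each sensor. Let $l(j)$ be the index of the last packet of sensor $j$ in the run, or $0$ if there is none. Then

$$h^{wq}\prod_{j=1}^N(\Gamma_0/\Gamma_{l(j)})^w\le\Lambda^C\,\Gamma_0/E .$$

Since $\Gamma_{l(j)}\le E+\ell_j(s)\le2E$, we obtain $(\Gamma_0/E)^{Nw-1}\le\Lambda^Ch^{-wq}$. This proves (19).

**Step 3: One epoch.** By Lemma 3, the value of $S$ for the next run is at least $ch^{-\eta}E_0$. Apply (19) to the runs in order. Inductively its right side is at least $\Lambda^{-C}h^{2M}>h^B$, so $E=E_0$ in every run. The last run yields

$$h^{-2}\langle x\rangle\ge\Lambda^{-C}h^{\kappa P-\eta(M-P)},$$

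which implies (17).

**Step 4: All epochs.** Start with $\langle x(0)\rangle=1$ and concatenate epochs. Epoch $\nu$ ends at a time $t_\nu\le\nu MH$, and by (17),

$$\ln\langle x(t_\nu)\rangle\ge\big(\nu(\eta M-3)-(\kappa+\eta)P(t_\nu)\big)\Lambda .$$

If the $t_\nu$ were bounded, there would be finitely many packets, and $x$ would be bounded by Gronwall's inequality. This contradicts the display. Hence $t_\nu\to\infty$, and we have an admissible trajectory on $[0,\infty)$. It is bounded, so

$$\limsup_{t\to\infty}\frac{P(t)}t\ge\frac{\eta M-3}{(\kappa+\eta)MH}=\frac{1-3/(\eta M)}{\kappa+\eta}\,\frac\mu\Lambda .\tag{21}$$

No constant depends on the scheme. Letting $h\to0$, then $M\to\infty$, then $\eta\to0$ proves the first claim, since $1/\kappa=N-1/w$.

**Step 5: Time-triggered schemes.** Here the time of the next packet is known at the start of the stage. If it falls within the stage, replace (S3) by the removal (S1) performed at that time. Then $h\ell_j\le C\langle x_j\rangle$ just before every packet of sensor $j$. By (18), inequality (20) improves to $h\Gamma_p/\Gamma_l\le C$. Multiplying gives $(\Gamma_0/E)^N\le Ch^{-q}$. Thus (19) and (21) hold with $\kappa=1/N$, for all $N\ge1$ and $n\ge2$. ∎

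### C. Triangular Uncertainties and Time-varying Parameters

The last result shows that the positive rate is caused by the non-triangular terms. It also shows that parameters of fixed size make the rate much larger.

**Theorem 4.** Let Assumption 3 hold and fix $\beta>0$.

i) If (3) is replaced by $|f_{i,k}|\le\beta\sum_j\|(x_{j,1},\dots,x_{j,k})\|+\epsilon$, then $R_{\rm ev}=R_{\rm tt}=0$.

ii) Let Assumptions 1–2 hold and $Nw\ge2$. Add $x_i^T\theta_i(t)$ to $\dot x_{i,n}$, where $\theta_i$ is unknown, measurable and satisfies $\|\theta_i\|\le\beta$. Then $c/\Lambda\le R_{\rm ev}\le R_{\rm tt}\le C/\Lambda$ for small $h$, with constants depending also on $\beta$.

**Proof.** **Step 1: Upper bounds.** Use the coordinates $y_{i,k}=\chi^{1-k}x_{i,k}$ and the time $\chi t$. Here $\chi\ge1$ is arbitrary in i), and $\chi=h^{-1/(n-1)}$ in ii). The scaled uncertainties are bounded by $C\|y\|/\chi+\epsilon$.

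By (5), $n$ rounds contract $\|y\|$ by $C\chi^{-n}$, up to a multiple of $\epsilon$. They therefore contract $\|x\|$ by $C/\chi$. With $u=0$ the state grows at most like $e^{Ct}$, so a rest of length $c\ln\chi$ is allowed for large $\chi$. The rate is at most $C/\ln\chi$, which gives both upper bounds.

**Step 2: Lower bound.** The added term amounts to replacing $\hbar_{ii,n}$ by $ha_{ii,n}+\beta$. Use these gains in (12), and take

$$\mu^n=(1-2\eta)(h\rho+\beta),\qquad H=(1+\eta)\Lambda/\mu .$$

Relations (10), (14) and (15) are unchanged, and so is the proof of Lemma 4. The proof of Lemma 3 applies because $v$ is also a Perron vector of $hA+\beta I$, and again $h\mu^{-n}e^{\mu H}\ge ch^{-\eta}$. The inequality in (21) now gives $R_{\rm ev}\ge c/H\ge c/\Lambda$. ∎

## VI. Illustrative Example

The example of [2] has $N=n=2$, with gains $0.1$ within each subsystem and $0.15$ between them. Scale these gains by $h$ and omit the parametric term. Then $\rho=1/4$ and $w=1$, so as $h\to0$,

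$$R_{\rm ev}\sim\frac{\sqrt h}{2\Lambda},\qquad R_{\rm tt}\sim\frac{\sqrt h}{\Lambda},\qquad R_{\rm per}\sim\frac{2\sqrt h}{\Lambda}.$$

The two subsystems take turns sweeping their outputs through zero, and each sensor fires near its crossing. Grouping packets into bursts saves a factor of two over periodic sampling, and event triggering saves another factor of two. For a single third-order system the corresponding factors are three and two.

## VII. Conclusion

Weak non-triangular couplings among integrator chains of equal order impose a positive packet rate on every deterministic scheme with local sensors, except for a single second-order system. The leading constant is $N-1/\lfloor n^2/4\rfloor$, and it is attained by bursts of open-loop searches separated by long silences. The exact constants for unequal orders, zero-order-hold actuators and parameters of fixed radius remain open, as does the effect of randomization.

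## Appendix A

**Proof of Lemma 1.** i) Let $V=\sum_iv_i\sum_k\lambda^{1-k}|x_{i,k}|$. Then $c\|x\|\le V\le C\lambda^{1-n}\|x\|$. Apart from the terms in $\epsilon$, there are three contributions to $\dot V$:

- The shift terms give at most $\lambda\big(V-\sum_iv_i|x_{i,1}|\big)$.
- The terms $f_{i,n}$ give at most $\lambda^{1-n}h\rho\sum_jv_j\|x_j\|\le\lambda\sum_jv_j|x_{j,1}|+\lambda^2V$.
- The remaining $f_{i,k}$ give at most $C\lambda^2V$.

Hence $\dot V\le(\lambda+C\lambda^2)V+C\lambda^{1-n}\epsilon$ almost everywhere, and i) follows.

ii) Iterating (4) gives $Y(t)\ge\alpha\mu^{1-n}F(\mu t)$, where

$$F(s)=\sum_{q\ge1}\frac{s^{nq-1}}{(nq-1)!}=\frac1n\sum_{z^n=1}ze^{zs}.$$

The function $F$ is positive for $s>0$, and $e^{-s}F(s)\to1/n$. So $F(s)\ge ce^s$ for $s\ge1$. ∎

## Appendix B

**Proof of Lemma 2.** Put $q=2m$. Define a 1-periodic staircase $\Phi$ as follows. On the *plateau* $[2p/q,(2p+1)/q]$ it equals $2\cos(2\pi p/m)$. Consecutive plateaus are joined by rescaled copies of one fixed smooth monotone step that is flat at both ends.

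Then $\Phi$ has mean zero, and $|\Phi^{(r)}|\le Cq^{r-1}$ for $1\le r\le n$. For $r<0$, let $\Phi^{(r)}$ denote the successive periodic antiderivatives of mean zero. These are bounded by $2$. Set

$$\zeta(t)=\sum_{k=1}^{n-1}q^{-(k-1)^2}\Phi^{(1-k)}(q^{k-1}t).$$

The $k$th term contributes $q^{(k-1)(r-k)}\Phi^{(r-k)}(q^{k-1}t)$ to $\xi_r$. There are three cases:

- For $r<k$, the contribution has modulus at most $2/q$.
- For $r=k$, it equals $\Phi(q^{k-1}t)$.
- For $k<r\le n$, its modulus is at most $Cq^{k(r-k)-1}\le Cq^{w-1}$, and it vanishes when $q^{k-1}t$ is on a plateau.

This proves i).

For ii), we construct nested intervals $I_0=[0,1]\supset I_1\supset\dots\supset I_{n-1}$. The endpoints of $I_k$ will be consecutive multiples of $q^{-k}$.

On $I_{k-1}$ the function $\Phi(q^{k-1}t)$ runs through one period and takes the values $\pm2$. So $\Phi(q^{k-1}t)+z_k(t)$ has a zero in the interior of $I_{k-1}$. Let $I_k$ correspond to the plateau that contains or immediately precedes this zero. On $I_k$,

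$$|\Phi(q^{k-1}t)+z_k(t)|\le(4\pi+1)/m .$$

For $t\in I_{n-1}$, all contributions with $r>k$ vanish. Hence $|\xi_r(t)+z_r(t)|\le(4\pi+1+n)/m$ for every $r\le n-1$. ∎

## Appendix C

**Proof of Lemma 3.** Mark the two continuations by $\pm$ and put $y_j=g_j^++g_j^-$. By (12),

$$\pm f_{j,k}^\pm\ge(1-2\eta)\sum_i\hbar_{ji,k}g_i^\pm\ge0 .$$

Fix $t$, and let $\omega^\pm$ attain the minima defining $g_j^\pm(t)$. Then $y_j(t)$ is at least the difference of the first coordinates of these two candidates. Variation of constants gives

$$y_j(t)\ge\big(e^{J(t-s)}G_j(s)(\omega^+-\omega^-)\big)_1+(1-2\eta)\int_s^t\frac{(t-r)^{n-1}}{(n-1)!}\sum_i\hbar_{ji,n}y_i(r)\,dr .$$

The first term equals

$$\eta\underline ah\int_{p_j}^sg(r)\sum_{k=1}^n\frac{(t-r)^{k-1}}{(k-1)!}(\omega_k^+-\omega_k^-)\,dr .$$

By (11), the summand $k=n$ dominates once $t-s\ge\tau_0$, for a constant $\tau_0\ge1$. The first term is then at least $ch\ell_j(s)(t-s)^{n-1}$.

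Therefore $Y(t)=v^Ty(s+\tau_0+t)$ satisfies (4) with

$$\alpha=ch\Big(\max_j\ell_j(s)+\int_s^{s+1}(g^++g^-)\Big).$$

Apply Lemma 1 ii) and integrate over $[1/\mu,H-\tau_0]$. Since $\mu\tau_0\le C$ and $\mu H\to\infty$, we obtain

$$\int_s^{s+H}(g^++g^-)\ge c\alpha\mu^{-n}e^{\mu H}.$$

The chosen sign carries at least half of this integral. ∎

## Appendix D

**Proof of Lemma 4.** We omit the index $j$ on candidates.

**Step 1: A first bound.** We show that, without any removal, the hypotheses imply

$$h\ell_j(t)\le C\sigma .\tag{22}$$

Let $b=h\ell_j(s)$, so that $h\ell_j\le b+\sigma$ on $[s,t]$. By (S1), (14) and (15), every candidate $\omega'$ satisfies

$$c_0b\le C\big(\langle x^{\omega'}(r)\rangle+\sigma+b(r-s)\big),\qquad s\le r\le\min(t,s+1).$$

So there is a constant $\tau_1>0$ such that $b\le C(\langle x^{\omega'}(r)\rangle+\sigma)$ for $s\le r\le\min(t,s+\tau_1)$.

If $t\le s+\tau_1$, take $r=t$ and $\omega'=\omega$. Otherwise minimize over $\omega'$ to get $b\le C(g(r)+\sigma)$, and integrate over $[s,s+\tau_1]$. In both cases $b\le C\sigma$, which gives (22). For $n=2$ we have $w=1$, and the lemma is proved.

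**Step 2: Time spent near zero.** Let $n\ge3$ and $k=\lceil n/2\rceil$, so that $2\le k\le n-1$ and $k(n-k)=w$. Round $\delta$ and $\sigma$ up to powers of two, and round $\ell_j(t)$ down to a power of two $\ell$.

If $\ell_j(t)=0$ or $h\ell<\Lambda^6\delta$, then (16) is immediate. Only $O(\Lambda^3)$ triples $(\delta,\sigma,\ell)$ remain. Fix one of them and put

$$\varrho=\Big(\frac\delta{h\ell}\Big)^k\le\Lambda^{-12},\qquad Z=\{y\in\mathbb R^n:|y_1|,\dots,|y_k|\le2\delta\}.$$

Let $I$ be the set of $r\in[s,s+H]$ with $\ell\le\ell_j(r)\le2\ell$ and $\int_s^rg\le\sigma$. It is a closed interval, which we may assume nonempty. Let $t_*$ be its left endpoint.

For $\omega$ uniform on $K_j$ and $r\in I$, we claim that

$$\Pr\{x^\omega(r)\in Z\}\le\frac{C\varrho}{1+r-t_*}.\tag{23}$$

By (10), $x^\omega(r)$ extends to an affine function of $\omega\in\Omega$. Since $|K_j|\ge\vartheta|\Omega|$, it suffices to count in $\Omega$. The matrix $G_j(r)$ is upper triangular, its diagonal entries are at least $ch\ell$, and its $(k,k+1)$ entry is at least $ch\ell(r-t_*)$.

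Sum successively over $\omega_1,\dots,\omega_{k-1}$. Each of the first $k-1$ constraints contributes a factor at most $C\delta/(h\ell)+1/Q$. For the last constraint, use whichever of $\omega_k,\omega_{k+1}$ has the larger coefficient. It contributes at most $C\delta/(h\ell(1+r-t_*))+1/Q$. The terms $1/Q$ are absorbed because $\delta/(h\ell)\ge h^{2B}$ and $1+H\le1/h$. This proves (23).

**Step 3: Removal.** Define

$$\tau(\omega)=\int_I\mathbf 1_Z(x^\omega)\,dr,\qquad U(\omega)=\int_I\mathbf 1_Z(x^\omega)(g+h\ell)\,dr,\qquad\bar\sigma=h\ell+\int_Ig .$$

By (23) and $\ln(1+H)\le\Lambda$, the means of $\tau$ and $U$ are at most $C\Lambda\varrho$ and $C\Lambda\varrho\bar\sigma$. Remove $\omega$ if

$$x^\omega(t_*)\in Z,\quad\text{or}\quad\tau(\omega)>\Lambda^5\varrho,\quad\text{or}\quad U(\omega)>\Lambda^5\varrho\bar\sigma .$$

By (23) and Markov's inequality, this removes a fraction $O(\Lambda^{-4})$ of $K_j$. Over all triples the fraction removed is $O(1/\Lambda)$, which is at most $1/2$.

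**Step 4: The remaining candidates.** Let $\omega$ remain, and let $t\in I$ satisfy $\langle x^\omega(t)\rangle\le\delta$. The path is outside $Z$ at $t_*$. Hence there is a last $r\in[t_*,t]$ with $\max_{k'\le k}|x^\omega_{k'}(r)|=2\delta$.

The path stays in $Z$ on $[r,t]$, so $t-r\le\tau(\omega)\le\Lambda^{-7}$. By (14) and (15),

$$\delta/2\le C\big(\tau(\omega)^{n-1-k}+h\big)U(\omega).$$

Since $\bar\sigma\le2\ell$ and $k\ge2$, we have $hU(\omega)\le2\Lambda^5\delta\,(\delta/(h\ell))^{k-1}\le2\delta/\Lambda$. This term is absorbed on the left.

Finally, $\bar\sigma\le C\sigma$ by (22). Thus

$$\delta\le C(\Lambda^5\varrho)^{n-k}\sigma\le\Lambda^C\Big(\frac\delta{h\ell}\Big)^w\sigma ,$$

which is (16). ∎
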